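# THE NUMBER OF PARALLEL SEGMENTS NEEDED TO CROSS A CONCAVITY CONSTRAINT SET WITH BOUNDED SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many moves along the coordinate axes are needed to travel through the set of values and subgradients of concave functions at $N$ distinct points of $R^K$. The subgradients are confined to a polytope, and every move must preserve the constraints. For every configuration of the points, the least number of moves that lowers all the values by $H$ lies between $H\Gamma/(2K)$ and $H\Gamma+N$, where $\Gamma$ is the value of a convex program. For a fixed polytope and points in a fixed bounded set, $\Gamma$ is at least of order $N^{1+2/K}$. It has exactly this order, in probability, when the points are sampled from a bounded density on that set.

The bounds apply to the random search of Matzkin (1999). Under the same assumptions, a search that starts from a parametric function and uses $o(N^{1+2/K})$ parallel segments, any number of parametric segments, and no other segments returns asymptotically a mixture of its parametric functions.

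## 1 Introduction

This paper studies how far a search can travel among the inequalities of Afriat (1967) when it alters one observation at a time and never violates an inequality.

The question comes from Matzkin (1999), who computes concavity-restricted estimators by searching along segments inside the constraint set. Her algorithm uses three kinds of segments. *Parallel* segments vary one coordinate. *Parametric* segments lead toward a function from a parametric family. *Min_lin* segments lead toward a minimum of linear functions. The first kind is much the cheapest, and she observes that it can take the search outside the parametric family. Her convergence theorems, however, rest on the third kind alone. We ask how many parallel segments would be needed if each one were chosen as well as possible.

One way to proceed is to fix the subgradients, give each observation a step length, and move the values in turn. The best such schedule solves a convex program, whose value we call $\Gamma$. A search has many more possibilities. It can vary the subgradients, retrace its steps, or concentrate the curvature of the function near the observation that it is about to move.

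Our main result is that, when the subgradients are confined to a polytope, these possibilities together save at most a factor $2K$ in shifting all the values. Here $K$ is the number of explanatory variables. The result holds for any number of distinct observations, however they are placed. We also construct paths between given points and show that $\Gamma$ has order $N^{1+2/K}$ for samples from a bounded density with bounded support. Finally, we show that inserting parametric segments does not help the search to leave the convex hull of the parametric family.

The closest earlier results that we know concern the movement of mass on a lattice. When $K=1$ and the points are equally spaced, the negative second differences of a concave function can be regarded as masses, and lowering one value splits some mass between its two neighbors. Paterson, Peres, Thorup, Winkler, and Zwick (2009) showed that order $n^3$ such moves are needed to carry a fixed fraction of the mass a distance $n$. Florescu, Peres, and Rácz (2017) obtained the order $n^{K+2}$ on $Z^K$, which is our exponent when $N=n^K$. They also gave an upper bound for general graphs and sharp bounds for several particular families. In a related vein, Laddha and Vempala (2020) constructed a convex body on which coordinate hit-and-run has small conductance.

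From the first two papers we take the idea of bounding the sum of squared step lengths by a potential. Their potentials are built on a fixed graph. For an arbitrary design, the concavity constraints that bind at an observation change along the path. Our potential uses no graph, and it gives bounds that match, up to a factor depending only on $K$, for every design.

Section 2 states the problem, and Section 3 presents the bounds. Section 4 applies them to the random search, and Section 5 concludes. The Appendix contains the proofs.

## 2 The path problem

Let $x^1,\dots,x^N$ be distinct points of $R^K$, with $N\ge2$. Let $B\subset R^K$ be a bounded convex polytope with nonempty interior. The constraint set $D$ consists of the vectors $Y=(h^1,\dots,h^N;T^1,\dots,T^N)$ such that

$$(R.1)\qquad h^j\le h^i+T^i\cdot(x^j-x^i)\qquad i,j=1,\dots,N,$$

$$(R.2)\qquad T^i\in B\qquad i=1,\dots,N.$$

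We call $h\in R^N$ *admissible* if it is the vector of values of some point of $D$. The admissible vectors form a convex set. We write $h-H$ for the result of subtracting the number $H$ from every coordinate, $e_i$ for a unit coordinate vector, and $|A|$ for the volume of a set $A$. We also put

$$\omega=\max\{(T-T')\cdot(x^j-x^i)\mid T,T'\in B;\ i,j=1,\dots,N\}.$$

A *path* is a finite sequence of points of $D$. We consider three kinds of steps:

1. a *parallel move* changes one scalar coordinate of $Y$;
2. a *revision* changes the pair $(h^i,T^i)$ of one observation;
3. a *$b$-revision* changes the pairs of at most $b$ observations.

A search along one of Matzkin's parallel segments produces a parallel move, and every parallel move is a revision. Our lower bounds concern all paths. They therefore hold for any objective function and any rule for selecting segments, and they remain valid when constraints are added.

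### 2.1 An example: cost functions

In the model of Matzkin (1992), which is the leading example in Matzkin (1999), the function to be estimated is a cost function. Let there be $K+1$ inputs, and let the price vectors $q^1,\dots,q^N$ be scaled so that their coordinates sum to one. Suppose that they are distinct and that all their coordinates are at least $\beta>0$. The unknown subgradients $S^i\in R^{K+1}$ satisfy

$$S^j\cdot q^j\le S^i\cdot q^j,\qquad S^i\ge0,\qquad S^1\cdot q^1=\alpha,$$

where the last equation is a normalization with $\alpha>0$.

Let $x^i$ consist of the first $K$ coordinates of $q^i$, and set $h^i=S^i\cdot q^i$ and $T^i_l=S^i_l-S^i_{K+1}$. Then $S^i\cdot q^j=h^i+T^i\cdot(x^j-x^i)$, so (R.1) holds. Every coordinate of $S^1$ is at most $\alpha/\beta$, and hence

$$\beta S^i_l\le S^i\cdot q^i\le S^1\cdot q^i\le\alpha/\beta .$$

Thus (R.2) holds with $B=[-\alpha/\beta^2,\alpha/\beta^2]^K$. A change in one coordinate of $S^i$ is a revision. Our lower bounds therefore apply to this problem without any added bound on the subgradients.

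### 2.2 Fixed step lengths

For any $g\in R^N$, define the *margin* of observation $i$ by

$$\sigma_i(g)=\max_{T\in B}\ \min_{j\ne i}\ \{g^i+T\cdot(x^j-x^i)-g^j\}.$$

The margins are continuous, and $g$ is admissible if and only if they are all nonnegative. In that case, $\sigma_i(g)$ is the largest $\lambda$ for which $g-\lambda e_i$ is admissible.

Using the margins as step lengths suggests the convex program

$$
\begin{aligned}
(1)\qquad \Gamma=\ &\min\ \sum_{i=1}^N 1/s^i\\
&\text{subject to}\\
&g^j+s^i\le g^i+U^i\cdot(x^j-x^i)\qquad i\ne j,\\
&U^i\in B,\quad s^i>0\qquad i=1,\dots,N.
\end{aligned}
$$

A strictly concave quadratic whose gradients at the design points lie in $B$ gives a feasible point. After the normalization $g^1=0$, the sublevel sets are compact, so the minimum is attained. At a solution, $s^i=\sigma_i(g)$. The program depends only on $B$ and the design, and it is of about the same size as (R.1).

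## 3 The length of the shortest paths

### 3.1 Properties of the constraint set

The first lemma allows us to restrict attention to paths on which no value rises.

**LEMMA 1:** *Let $h$ and $g$ be admissible.*

*(a) Their coordinatewise minimum is admissible. At each observation one may use the subgradient belonging to a vector that attains the minimum.*

*(b) Any two coordinates of $h-g$ differ by at most $\omega$. Consequently, $\sigma_i(g)\le\omega$ and $N\le\omega\Gamma$.*

*(c) If $h_0,\dots,h_m$ are admissible and $h_m\le h_0-H$, where $H>0$, there are admissible vectors $f_0\ge f_1\ge\dots\ge f_m=f_0-H$ such that $f_k^i=f_{k-1}^i$ whenever $h_k^i=h_{k-1}^i$.*

The second lemma is a form of the classical inequality between volume, relative surface area, and relative inradius (see Schneider (2014)). We include a short proof.

**LEMMA 2:** *Let $W\subset R^K$ be a convex polytope with nonempty interior, and let $C$ be a compact convex set containing $0$. Suppose that $\rho>0$ and that $W$ contains no translate of $\lambda C$ with $\lambda>\rho$. Then $|W+tC|\ge(1+t/\rho)|W|$ for all $t>0$.*

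For $g\in R^N$ and a polytope $\Omega$, let

$$W_i(g,\Omega)=\{T\in\Omega\mid g^i-T\cdot x^i\ge g^j-T\cdot x^j\ \text{ for all } j\}.$$

If $g^j$ is the revenue obtained from the input vector $x^j$, this is the set of input prices at which a firm would choose $x^i$. These sets cover $\Omega$, and their overlaps have volume zero. The next lemma relates their volumes to the margins.

**LEMMA 3:** *Let $h$ be admissible, and let $g\in R^N$ satisfy $|W_i(g,B)|>0$. Then $\sigma_i(g)>0$ and, for all $t>0$,*

$$|W_i(g+th,(1+t)B)|\ \ge\ \Big(1+t\,\frac{\sigma_i(h)}{\sigma_i(g)}\Big)\,|W_i(g,B)|.$$

### 3.2 A bound for every design

Consider all paths, with any starting point, that end with every value at least $H$ below its initial level. Let $M(H)$ be the least number of steps among such paths of revisions. Let $M'(H)$ be the least number among such paths of parallel moves.

**THEOREM 1:** *Let $H>0$.*

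*(a) Suppose that a path of revisions lowers every value by at least $H$ and changes $h^i$ in $m_i$ of its steps. Then there is a single vector $g$ such that*

$$\sigma_i(g)\ge\frac{H}{2Km_i}\qquad i=1,\dots,N.$$

*(b) If all the margins of $g$ are positive, some path of parallel moves takes the values from $g$ to $g-H$. It lowers the $i$th value $\lceil H/\sigma_i(g)\rceil$ times and makes no other changes.*

*(c) Consequently,*

$$\frac{H\Gamma}{2K}\le M(H)\le M'(H)\le H\Gamma+N.$$

*(d) For each $K$ there are a design and a polytope $B$ for which $M(H)\le H\Gamma/(K+1)$ for all positive integers $H$.*

Parts (a) and (b) compare paths observation by observation. However a path was chosen, there is a schedule with fixed subgradients, possibly starting elsewhere, that lowers all values by $H$ and visits each observation at most $2K$ times as often. Part (d) shows that, for revisions, $2K$ cannot be replaced by a number smaller than $K+1$. In particular, the constant is exact when $K=1$.

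Paths can be reversed, and observations can be deleted from them. Hence, if a path lowers each value in a subset of at least two observations by $H$ or more, the lower bound in (c) applies with $\Gamma$ computed for that subset. The same is true if the path raises those values.

The proof follows the integral over prices of the firm's maximum profit. This function is familiar from semidiscrete transportation problems (Aurenhammer, Hoffmann, and Aronov (1998)). The factor $K$ arises from dilating $B$, much as it does in Cabré's (2008) proof of the isoperimetric inequality.

### 3.3 Paths between given points

The number $\Gamma$ also controls paths whose endpoints are prescribed. Part (b) below concerns lower and upper bounds on both values and subgradients, as in Theorem 2 of Matzkin (1999).

**THEOREM 2:**

*(a) Any two points of $D$, with values $h$ and $\tilde h$, are joined in $D$ by at most $(2H+6\omega)\Gamma$ revisions, where $H=\min_i|h^i-\tilde h^i|$.*

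*(b) Suppose that $B$ is a product of intervals containing $0$. Let $\ell\ge\omega$, let $D_\ell$ be the set of points of $D$ with all values in $[0,\ell]$, and let $0<\varepsilon<1$. There is a point $Z\in D_\ell$ from which, for every $Y\in D_\ell$, the point $(1-\varepsilon)Y+\varepsilon Z$ can be reached within $D_\ell$ by at most*

$$(K+1)\big(1+8\ln(1/\varepsilon)\big)\,\ell\,\Gamma$$

*parallel moves. Conversely, for every $Z\in D_\ell$ there is a $Y\in D_\ell$ for which at least $(1-\varepsilon)\ell\,\Gamma/(4K)$ moves are needed.*

In the setting of (b), the number of parallel segments needed to cross the constraint set is therefore $\ell\Gamma$, up to factors depending only on $K$ and $\varepsilon$.

### 3.4 Growth with the number of observations

Suppose now that the design lies in a ball of radius $r$ and that $B$ lies in a ball of radius $L$. The next bound is explicit, and it allows several observations to be revised together.

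**THEOREM 3:** *Suppose that a path of $m$ $b$-revisions lowers each of $n>b$ values by at least $\varepsilon$, or raises each of them by at least $\varepsilon$. Then*

$$m\ge\frac{\varepsilon}{32\,rL}\Big(\frac nb\Big)^{1+2/K}.$$

The proof uses a version, for functions, of the passage to an outer parallel body found in Dudley (1974) and Bronshtein and Ivanov (1975). For $b=1$, random designs attain this exponent.

**THEOREM 4:**

*(a) For every design, $\Gamma\ge N^{1+2/K}/(32\,rL)$.*

*(b) Let $K=1$ and $x^1<\dots<x^N$. Put $\pi_i=(x^i-x^{i-1})^{-1}+(x^{i+1}-x^i)^{-1}$, omitting the undefined term when $i=1$ or $i=N$. Then*

$$\Gamma=\frac1{|B|}\Big(\sum_{i=1}^N\sqrt{\pi_i}\Big)^2.$$

*(c) If $K$ and $B$ are fixed and the design points are independent draws from a bounded density with bounded support, then $\Gamma=O_p(N^{1+2/K})$.*

No upper bound in terms of $N$ alone is possible. Adding two constraints in (1) gives $s^i+s^j\le2L\|x^i-x^j\|$, so that $\Gamma\ge2/(L\|x^i-x^j\|)$. In the cost function example, two observations with almost the same relative prices are enough to make $\Gamma$ large.

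## 4 Use of the bounds in the random search

Let $\mathcal P\subset D$ be any set of points, interpreted as those generated by the parametric families. A *parametric move* replaces $Y$ by $(1-\lambda)Y+\lambda P$, where $P\in\mathcal P$ and $0\le\lambda\le1$. Without min_lin segments, Matzkin's algorithm, including its deep search, produces a sequence of parametric and parallel moves.

A parametric move changes all the values at once, and it can restore slack to all the constraints. One might therefore expect that alternating the two kinds of moves would avoid Theorem 3. The next theorem shows that it does not.

**THEOREM 5:** *Suppose that a search starts in $\mathcal P$ and makes at most $m$ revisions and any finite number of parametric moves, in any order. Let $(h,T)$ be its final point.*

*(a) The convex hull of $\mathcal P$ contains a point whose values $w$ satisfy, for every $\varepsilon>0$,*

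$$\#\{i:|h^i-w^i|\ge\varepsilon\}\le2\max\big\{1,\ (32\,rLm/\varepsilon)^{K/(K+2)}\big\}.$$

*(b) Fix $K$ and $B$, and let $x^1,x^2,\dots$ be independent draws from a density with compact support $X$. Let $\mathcal P$ be generated by a family $\mathcal F$ of concave functions that have a subgradient in $B$ at every point of $X$. Define $\hat h_N(x)=\min_i\{h^i+T^i\cdot(x-x^i)\}$. If $m=o(N^{1+2/K})$, then almost surely*

$$\inf_{w\in\operatorname{conv}\mathcal F}\ \sup_{x\in X}|\hat h_N(x)-w(x)|\to0.$$

Such a search can be uniformly consistent only if the true function belongs to the closed convex hull of $\mathcal F$. For example, if $\mathcal F$ consists of linear functions, the estimate is asymptotically linear.

For revisions in $D$, the order of the threshold is exact. By Theorems 2(a) and 4(c), when the density is bounded, $O_p(N^{1+2/K})$ revisions join any two points whose values lie in a fixed bounded interval.

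Matzkin's experiment has two input prices, which corresponds to $K=1$ in Section 2.1. In that model, moving a fixed fraction of the values a fixed distance from every parametric mixture requires at least order $N^3$ parallel segments, unless min_lin segments are also used.

## 5 Conclusion

We have shown that, with subgradients confined to a polytope, one convex program determines how many parallel moves are needed to shift the values of a concave function, up to a factor $2K$ and an additive term $N$. For samples from a bounded density with bounded support, the number has order $N^{1+2/K}$. Parametric segments do not reduce the order needed to leave the convex hull of the parametric family. This gives a quantitative reason for including segments of a third kind.

Our upper bounds establish that short paths exist. They do not say that a random search will find them, and we have claimed only the lower bounds for the cost function problem. For $K\ge2$, the best constant in the lower bound for $M(H)$ lies between $K+1$ and $2K$, and we have not determined it.

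## 6 Appendix

**PROOF OF LEMMA 1:** (a) Suppose that $h^i\le g^i$, and let $T^i$ be the subgradient belonging to $h$. Then $\min\{h^j,g^j\}\le h^i+T^i\cdot(x^j-x^i)$ for all $j$. The other case is symmetric.

(b) Let $T$ and $U$ be subgradients belonging to $h$ and $g$. Adding two inequalities from (R.1) gives

$$(h^j-g^j)-(h^i-g^i)\le(T^i-U^j)\cdot(x^j-x^i)\le\omega.$$

Taking $h=g-\sigma_i(g)e_i$ gives $\sigma_i(g)\le\omega$. Hence $\Gamma\ge N/\omega$.

(c) Taking minima coordinatewise, set

$$\bar h_k=\min\{h_0,\dots,h_k\},\qquad f_k=\min\{\bar h_m,\ \bar h_k-H\}.$$

These vectors are admissible by (a), and they are nonincreasing in $k$. Since $\bar h_m\le h_0-H$, we have $f_0=\bar h_m$ and $f_m=\bar h_m-H$. If $h^i_k=h^i_{k-1}$, then $\bar h^i_k=\bar h^i_{k-1}$, and so $f^i_k=f^i_{k-1}$.

**PROOF OF LEMMA 2:** Write $W=\{T\mid a_l\cdot T\le b_l\text{ for all }l\}$, where the $a_l$ are the unit outer normals of the facets $F_l$. Let $A_l$ be the $(K-1)$-dimensional volume of $F_l$, taken to be $1$ when $K=1$. Let $\gamma_l=\max_{c\in C}a_l\cdot c\ge0$, attained at $c_l$, and let $J=\{l\mid\gamma_l>0\}$. The hypothesis implies $C\ne\{0\}$, so $J$ is nonempty.

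Given $T\in W$, put $\lambda=\min_{l\in J}(b_l-a_l\cdot T)/\gamma_l$. Then $T+\lambda C\subset W$, so $\lambda\le\rho$. Also, $T+\lambda c_l\in F_l$ for a minimizing $l$. Thus the prisms $F_l-[0,\rho]c_l$, $l\in J$, cover $W$, and

$$|W|\le\rho\sum_{l\in J}\gamma_lA_l.$$

For $l\in J$, consider the prism $F_l^\circ+(0,t]c_l$, where $F_l^\circ$ is the relative interior of $F_l$. It lies in $W+tC$ and outside $W$. At each of its points $T$, the index $l$ is the unique maximizer of $(a_{l'}\cdot T-b_{l'})/\gamma_{l'}$ over $l'\in J$. These prisms are therefore disjoint. Since $W\subset W+tC$,

$$|W+tC|\ge|W|+t\sum_{l\in J}\gamma_lA_l\ge(1+t/\rho)|W|.$$

**PROOF OF LEMMA 3:** Write $W=W_i(g,B)$. Since the design points are distinct, an interior point of $W$ satisfies the inequalities with $j\ne i$ strictly. Hence $\sigma_i(g)>0$. Adding inequalities shows that

$$(2)\qquad W+tW_i(h,B)\subset W_i(g+th,(1+t)B).$$

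Let $\sigma=\sigma_i(h)$, and let $T^*$ attain the maximum in its definition. Then $T^*\in W_i(h,B)$. If $\sigma=0$, the result follows from (2), so suppose that $\sigma>0$.

We claim that for every $j\ne i$ there is a $T\in W_i(h,B)$ with

$$(3)\qquad (T^*-T)\cdot(x^j-x^i)\ge\sigma.$$

Let $T^j\in B$ be a subgradient belonging to $h$ at $x^j$, and consider the affine functions

$$v(x)=h^i-\sigma+T^*\cdot(x-x^i),\qquad v_j(x)=h^j+T^j\cdot(x-x^j).$$

Both are at least $h^l$ at $x^l$ for every $l\ne i$, while $v(x^i)<h^i\le v_j(x^i)$. Some convex combination $\bar v$ of them therefore satisfies $\bar v(x^i)=h^i$, and its slope $T$ belongs to $W_i(h,B)$. Since $v_j(x^j)=h^j\le v(x^j)$, we have $\bar v(x^j)\le v(x^j)$. This inequality is (3).

Let $C=W_i(h,B)-T^*$, and suppose that $U+\lambda C\subset W$ with $\lambda>0$. Then $U\in B$, because $0\in C$. For each $j\ne i$, with $T$ as in (3), the point $U+\lambda(T-T^*)$ belongs to $W$. Hence

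$$g^i+U\cdot(x^j-x^i)-g^j\ge\lambda\sigma\qquad\text{for all }j\ne i,$$

and so $\lambda\le\sigma_i(g)/\sigma$. The result follows from (2) and Lemma 2 with $\rho=\sigma_i(g)/\sigma$.

**PROOF OF THEOREM 1:** (a) By Lemma 1(c), there are admissible vectors $f_0\ge\dots\ge f_m=f_0-H$ such that each step changes at most one coordinate, and coordinate $i$ changes at most $m_i$ times. We first show that

$$(4)\qquad\text{for every }g\in R^N\text{ there is an }i\text{ with }\sigma_i(g)\ge H/(2Km_i).$$

Fix $g$. Put $V_i=|W_i(g,B)|$ and $I=\{i\mid V_i>0\}$, so that $\sum_{i\in I}V_i=|B|$. For $t>0$, define

$$\Pi(f)=\int_{(1+t)B}\max_j\{g^j+tf^j-T\cdot x^j\}\,dT.$$

This function is nondecreasing in each coordinate of $f$, and

$$(5)\qquad\Pi(f_0)-\Pi(f_m)=tH(1+t)^K|B|.$$

Consider a step from $f$ to $f-\delta e_i$, with $i\in I$. For $0\le\lambda\le\delta$, the vector $f-\lambda e_i$ is admissible, and its $i$th margin is at least $\delta-\lambda$. As $\lambda$ increases, the integrand of $\Pi$ falls at rate $t$ while $i$ attains the maximum, and is otherwise constant. By Fubini's theorem and Lemma 3,

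$$
\begin{aligned}
\Pi(f)-\Pi(f-\delta e_i)&=t\int_0^\delta\big|W_i\big(g+t(f-\lambda e_i),(1+t)B\big)\big|\,d\lambda\\
&\ge tV_i\Big(\delta+\frac{t\delta^2}{2\sigma_i(g)}\Big).
\end{aligned}
$$

The step lengths in coordinate $i$ sum to $H$, so their squares sum to at least $H^2/m_i$. Adding over all steps, using (5), and dividing by $tH$, we obtain

$$(1+t)^K|B|\ge|B|+t\sum_{i\in I}V_i\,\frac{H}{2m_i\sigma_i(g)}.$$

Subtract $|B|$, divide by $t|B|$, and let $t\to0$. This gives

$$\sum_{i\in I}\frac{V_i}{|B|}\cdot\frac{H}{2m_i\sigma_i(g)}\le K.$$

The weights $V_i/|B|$ sum to one, so (4) follows.

We next use the lemma of Knaster, Kuratowski, and Mazurkiewicz (1929): if $A_1,\dots,A_N$ are closed subsets of the unit simplex in $R^N$, and every point $p$ of the simplex belongs to some $A_i$ with $p^i>0$, then the $A_i$ have a common point.

Choose $Q>N\max\{T\cdot(x^j-x^i)\mid T\in B;\ i,j=1,\dots,N\}$, and let

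$$A_i=\{p\mid\sigma_i(Qp)\ge H/(2Km_i)\}.$$

These sets are closed, and they cover the simplex by (4). If $p^i=0$, then $p^j\ge1/N$ for some $j\ne i$, so $\sigma_i(Qp)<0$ and $p\notin A_i$. The lemma therefore gives a common point $p$, and $g=Qp$ is the required vector.

(b) Let $s^i=\sigma_i(g)$, attained at $U^i$. If, for some number $\tau$,

$$(6)\qquad g^i-s^i\le h^i+\tau\le g^i\qquad i=1,\dots,N,$$

then $(h,U)\in D$. Indeed, for $j\ne i$,

$$h^j+\tau\le g^j\le g^i-s^i+U^i\cdot(x^j-x^i)\le h^i+\tau+U^i\cdot(x^j-x^i).$$

Start at $(g,U)$, and let $\tau$ increase from $0$ to $H$. At each time $\tau=ks^i<H$, $k=0,1,\dots$, lower $h^i$ to $g^i-\min\{(k+1)s^i,H\}$. Moves that fall at the same time are made in any order. Condition (6) holds throughout, and the path ends at $(g-H,U)$.

(c) By (a), $\Gamma\le\sum_i1/\sigma_i(g)\le(2K/H)\sum_im_i$, which is the lower bound. For the upper bound, apply (b) to a solution of (1).

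(d) Take the $K+1$ points $x^0=0$ and $x^k=e_k$, $k=1,\dots,K$, and let

$$B=\{T\mid0\le T_1\le\dots\le T_K\le1\}.$$

Start with all values and subgradients equal to zero. For $k=0,\dots,K$ in turn, lower $h^k$ by one, and set $T^k$ equal to the vector with $k$ zeros followed by ones. After this step, $h^j=-1+T^k\cdot x^j$ for all $j$, so the constraints containing $T^k$ hold. The other constraints are unchanged or relaxed. At the end of the round all values equal $-1$, and the round can be repeated. Hence $M(H)\le(K+1)H$ for integer $H$.

On the other hand, the inequalities defining $B$ give, for any $g$,

$$\sigma_0(g)\le g^0-g^K+1,\qquad\sigma_k(g)\le g^k-g^{k-1}\qquad k=1,\dots,K.$$

The margins thus sum to at most one. By the Cauchy–Schwarz inequality, $\Gamma\ge(K+1)^2$.

**PROOF OF THEOREM 2:** Let $(g,U,s)$ solve (1).

(a) By Lemma 1(b), all the numbers $h^i-g^i$ and $\tilde h^i-g^i$ lie in an interval $[c,c+\Delta]$, where $\Delta=H+2\omega$. Theorem 1(b) gives a descending auxiliary path from $(g+c+\Delta,U)$ to $(g+c,U)$, with at most $\Delta\Gamma+N$ steps.

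Start at the given point with values $h$. Whenever the auxiliary path sets the $i$th value to a number not exceeding $h^i$, give observation $i$ that value and the subgradient $U^i$. The resulting values are always the minimum of $h$ and the auxiliary values. By Lemma 1(a), this is a path of revisions in $D$, and it ends at $(g+c,U)$.

Do the same from the other given point, and reverse that path. The total number of revisions is at most $2(\Delta\Gamma+N)\le(2H+6\omega)\Gamma$.

(b) Put $z^i=g^i-s^i/2+c$ and $Z=(z,U)$. Then

$$z^i+U^i\cdot(x^j-x^i)-z^j\ge(s^i+s^j)/2\qquad i\ne j.$$

The zero vector is admissible, so by Lemma 1(b) we can choose $c$ such that $Z\in D_\ell$.

Given $Y=(h,T)\in D_\ell$, define

$$Y(\tau)=Y+e^{-\tau}(Z-Y),\qquad0\le\tau\le\tau^*=\ln(1/\varepsilon).$$

At $Y(\tau)$, the constraint for the pair $(i,j)$, $i\ne j$, has slack at least $e^{-\tau}(s^i+s^j)/2$.

Let $\eta_i=s^i/(8\ell)\le1/8$. Start at $Z$. At every positive multiple $\tau$ of $\eta_i$ below $\tau^*$, and at $\tau=\tau^*$, replace the $K+1$ coordinates of observation $i$, one at a time, by those of $Y(\tau)$. Each coordinate stays between its values in $Y$ and $Z$, so the bounds on values and subgradients are respected.

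At any time $\tau$, each coordinate of observation $i$ equals that of some $Y(\tau')$ with $\tau-\eta_i\le\tau'\le\tau$. Here $0\le e^{-\tau'}-e^{-\tau}\le2\eta_ie^{-\tau}$. Also $|z^i-h^i|\le\ell$ and, since $B$ is a product of intervals,

$$\sum_l|U^i_l-T^i_l|\,|x^j_l-x^i_l|\le\omega.$$

The lag of observation $i$ therefore changes any constraint by at most $2\eta_ie^{-\tau}(\ell+\omega)\le e^{-\tau}s^i/2$. Hence (R.1) always holds. The path ends at $Y(\tau^*)=(1-\varepsilon)Y+\varepsilon Z$, and its number of moves is at most

$$(K+1)\sum_i\lceil\tau^*/\eta_i\rceil\le(K+1)(8\ell\,\Gamma\tau^*+N).$$

Since $N\le\ell\Gamma$, the upper bound follows.

For the converse, fix any $Z$. Let $Y$ have zero subgradients and either all values $0$ or all values $\ell$. The two resulting targets differ by $(1-\varepsilon)\ell$ in every value. Joining paths from $Z$ to these targets gives a path between them. By Theorem 1(c), it has at least $(1-\varepsilon)\ell\,\Gamma/(2K)$ steps, and one of its two parts has at least half of them.

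**PROOF OF THEOREM 3:** Delete the other observations, and reverse the path if necessary. Translate the design, subtract a fixed linear function from the values, and rescale, so that the design and $B$ lie in the unit ball. The amount $\varepsilon$ becomes $H=\varepsilon/(rL)$.

By Lemma 1(c), there are admissible vectors $f_0\ge\dots\ge f_m=f_0-H$ with at most $b$ coordinates changing in each step. Let $\delta_k=\max_i(f_{k-1}^i-f_k^i)$. Then $\sum_k\delta_k\ge nH/b$. Since each step leaves some coordinate unchanged, Lemma 1(b) gives $\delta_k\le4$.

Define

$$\phi_k(z)=\max_j\{f_k^j-\tfrac12\|x^j-z\|^2\}.$$

These functions are nonincreasing in $k$, and $\phi_0-\phi_m=H$. Let $i$ attain $\delta_k$, and let $T\in B$ be a subgradient belonging to $f_k$ at $x^i$. Then

$$\phi_k(z)\le\sup_x\{f_k^i+T\cdot(x-x^i)-\tfrac12\|x-z\|^2\}=f_k^i+T\cdot(z-x^i)+\tfrac12\|T\|^2,$$

while $\phi_{k-1}(z)\ge f_k^i+\delta_k-\frac12\|z-x^i\|^2$. Therefore

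$$\phi_{k-1}(z)-\phi_k(z)\ge\big(\delta_k-\tfrac12\|z-x^i+T\|^2\big)_+.$$

The right side vanishes outside the ball of radius $2+2\sqrt2$ about the origin. Its integral is $\frac{2}{K+2}\delta_k(2\delta_k)^{K/2}$ times the volume of the unit ball. Integrating over the larger ball and summing over $k$ gives

$$\sum_k\delta_k^{1+K/2}\le(1+K/2)(6+4\sqrt2)^{K/2}H\le32^{K/2}H,$$

because $1+K/2\le e^{K/2}$ and $e(6+4\sqrt2)<32$. By Jensen's inequality, the left side is at least $m^{-K/2}(nH/b)^{1+K/2}$. Solving for $m$ proves the theorem.

**PROOF OF THEOREM 4:** (a) Theorems 1(c) and 3 give $H\Gamma+N\ge HN^{1+2/K}/(32\,rL)$. Divide by $H$ and let $H\to\infty$.

(b) Write $B=[p_N,p_0]$, and let $p_i=(g^{i+1}-g^i)/(x^{i+1}-x^i)$ for $1\le i<N$. The vector $g$ is admissible if and only if all the numbers $\kappa_i=p_{i-1}-p_i$ are nonnegative. Any nonnegative numbers with sum $|B|$ arise in this way.

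Lowering $g^i$ by $\lambda$ reduces $\kappa_i$ by $\lambda\pi_i$ and reduces no other $\kappa_j$. Hence $\sigma_i(g)=\kappa_i/\pi_i$. Minimizing $\sum_i\pi_i/\kappa_i$ by the Cauchy–Schwarz inequality gives the formula.

(c) Let $a=N^{-1/K}$ and $\rho_i=\min_{j\ne i}\|x^j-x^i\|$. Below, $C$ denotes constants that do not depend on $N$. Since the density is bounded, $\Pr(\rho_i<ay)\le Cy^K$ for all $y>0$. Thus, for each fixed $0<p<K$,

$$(7)\qquad E[(a/\rho_i)^p]\le C.$$

If $K=1$, then $\pi_i\le2/\rho_i$. Part (b) and (7), with $p=1/2$, give $E\sqrt\Gamma\le CN^{3/2}$, and Markov's inequality gives the result.

Let $K\ge2$. Let $n_j$ be the number of design points within distance $2a$ of $x^j$, including $x^j$. For any $y\in R^K$, the design points within distance $a$ of $y$ are within $2a$ of one another. Hence

$$(8)\qquad\sum_{j:\ \|y-x^j\|\le a}1/n_j\le1.$$

Define

$$u(x)=\tfrac12\|x\|^2-\sum_j\frac1{2n_j}\big(a-\|x-x^j\|\big)_+^2.$$

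Each function $\frac12\|x\|^2-\frac12(a-\|x-x^j\|)_+^2$ is convex. Indeed, up to an affine term it equals $\chi(\|x-x^j\|)$, where $\chi'(d)=\max\{d,a\}$. By (8), $u$ is locally a convex combination of these functions and $\frac12\|x\|^2$. So $u$ is convex.

Let $G^i$ be the gradient at $x^i$ of the function obtained from $u$ by omitting the $i$th term of the sum. By (8), $\|G^i\|\le\|x^i\|+a\le C$. The omitted term contributes $a/n_i$ to the derivative of $u$ at $x^i$ in every unit direction. By convexity,

$$u(x^j)\ge u(x^i)+G^i\cdot(x^j-x^i)+a\rho_i/n_i\qquad j\ne i.$$

Take an interior point $T_0$ of $B$ and a sufficiently small constant $c>0$. Then

$$g^i=T_0\cdot x^i-cu(x^i),\qquad U^i=T_0-cG^i,\qquad s^i=ca\rho_i/n_i$$

is feasible in (1). It follows that

$$\Gamma\le\frac1{ca^2}\sum_in_i\,\frac a{\rho_i}.$$

Conditionally on $x^i$, the variable $n_i-1$ is binomial with bounded mean, so $E[n_i^3]\le C$. Hölder's inequality and (7), with $p=3/2$, now give $E\Gamma\le CNa^{-2}=CN^{1+2/K}$.

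**PROOF OF THEOREM 5:** (a) We show by induction that, after $k$ revisions and any number of parametric moves, the current point is the end of a path of $k$ revisions in $D$ that starts in the convex hull of $\mathcal P$. This is true initially, and a revision simply extends the path. For a parametric move, apply the map $Y\mapsto(1-\lambda)Y+\lambda P$ to the whole path. This map sends $D$ into $D$, revisions to revisions, and the convex hull of $\mathcal P$ into itself.

Let $w$ be the initial values of the path obtained at the end of the search. Apply Theorem 3, with $b=1$, separately to the values that rise by at least $\varepsilon$ and to those that fall by at least $\varepsilon$.

(b) The vector $w$ in (a) consists of the values of some $w_N\in\operatorname{conv}\mathcal F$. Both $w_N$ and $\hat h_N$ are Lipschitz on $X$ with constant $L'=\max_{T\in B}\|T\|$, and $\hat h_N(x^i)=h^i$.

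Fix $\varepsilon>0$, and cover $X$ by finitely many open balls of radius $\varepsilon$ centered in $X$. Each has positive probability. Almost surely, therefore, the fraction of design points in each ball has a positive limit. By (a), only $o(N)$ observations satisfy $|h^i-w^i|\ge\varepsilon$. Eventually each ball contains an observation with $|h^i-w^i|<\varepsilon$, and then

$$\sup_{x\in X}|\hat h_N(x)-w_N(x)|\le(1+4L')\varepsilon.$$

Letting $\varepsilon$ tend to zero along a sequence completes the proof.
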